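# Anthropic Correction After Decoding and the Collapse of Confusion Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information (MI) between stimuli and neural responses is often estimated from the confusion matrix of a decoder. The anthropic correction has a nonnegative bias on undecoded responses, and it has been suggested that a good enough decoder would retain this property. The suggestion is examined for $K$ independently drawn stimuli with exactly known response distributions, the decoder being optimized after the draw. For every stimulus–response pair of finite MI, the expected largest plug-in confusion information is determined up to an additive constant and a boundary term. Exact limits follow for $M\to\infty$ independent, identical neurons with finite alphabets and strictly positive probabilities, each carrying information $I_*>0$ about its own stimulus component. Let the numbers of stimuli and decoder labels both be $K=e^{MR+o(M)}\to\infty$. For $R<I_*$, a decoder that may abstain recovers the undecoded anthropic estimate to first order. For $R>I_*$, the best plug-in and anthropic values per neuron both fall to the information bottleneck function at rate $R$. The fall is discontinuous. On an interval of rates above $I_*$, every decoder therefore underestimates the MI, and even the best decoders make independent neurons appear redundant.

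### Index Terms

Anthropic correction; confusion matrix; information bottleneck; neural decoding; redundancy

## I. Introduction

The response of a neuronal population is usually too rich for its distribution to be tabulated. A common remedy is to let a decoder guess the stimulus and to compute the mutual information (MI) of the resulting confusion matrix [1], [2]. Two losses are then incurred. The tested stimuli are only a sample of the stimulus ensemble, and the guess is only a summary of the response.

Gastpar, Gill, Huth, and Theunissen [3] addressed the first loss. For $K$ sampled stimuli with known response distributions, they proved that the plug-in estimate is at most the true MI on average, and that their leave-one-out *anthropic correction* is at least the true MI on average. The same two bounds are now used in machine learning [4]. In the experiments of [3], however, the correction was applied to decoded responses, and it mostly fell short of a model-based reference value. The authors attributed this to their decoding method and expected a better one to close the gap [3, Sec. III-D]. Their theorem does not settle the matter, because a decoder is built from the sampled stimuli and has only as many labels as there are stimuli.

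In this paper, we ask how large the corrected confusion information can be made by any decoder. The answer depends on which side of a threshold $K$ lies. As an example, take $M$ neurons, each of which reports its own random stimulus bit with error probability $0.11$. The true MI is about $0.50$ bit per neuron. For large $M$, with $\log_2K$ slightly below the total MI, the best confusion matrix retains nearly all of it. With $\log_2K$ slightly above the total MI, the best one retains about $0.29$ bit per neuron, with or without the correction. Testing more stimuli makes the estimate worse, even though the decoder is given more labels and is optimized anew.

The closest earlier results come from relay channels, where the stimulus set corresponds to a random codebook. A relay that is not told the codebook is limited by the information bottleneck function [5], [6]. Wu and Xie [7] asked whether knowing a random codebook of rate above the MI helps a relay to compress, and showed that it does not help for *lossless* compression. Our converse holds at every compression rate, when the criterion is the information retained about the message. Its main ingredient is a bound that is uniform over all decoders. Unlike the uniform bounds of [8], which concern joint samples on finite alphabets, it involves neither alphabet and needs only a polylogarithmic overhead in the number of labels. A related jump is known for the estimation error of good codes [9]. For neural codes, Samengo [10] quantified small losses due to maximum-likelihood decoding, and Li *et al.* [11] showed that the equivocation of a fixed number of stimuli decays exponentially with population size. To our knowledge, the optimal confusion information has not been determined before.

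Section II defines this quantity and states the results. Sections III and IV draw the consequences for information and redundancy estimates. The proofs are in the appendices.

### A. Notation

Logarithms are natural unless bits are specified. We write $[K]=\{1,\dots,K\}$, $\mathbb D$ for the Kullback–Leibler divergence, and $\Phi$ for the standard normal distribution function. The stimulus $X$ and the response $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$, and $I(X;Y)<\infty$. The density of $P_{XY}$ with respect to $P_X\times P_Y$ is $z(x,y)$, the information density is $\imath=\log z$, and the response distribution is $W_x(dy)=z(x,y)P_Y(dy)$.

## II. Confusion Information of the Best Decoder

Let $K,L\ge2$, and let $X_1,\dots,X_K$ be independent with law $P_X$. As in [3, Sec. II-B], the distributions $W_{X_k}$ are known exactly. A *decoder* is a measurable map $f:\mathcal Y\to[L]$. The usual choice is $L=K$. The rows of its confusion matrix and their averages are

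$$c_k(u)=W_{X_k}(f^{-1}(u)),\qquad \bar c=\frac1K\sum_jc_j,\qquad c_{-k}=\frac1{K-1}\sum_{j\ne k}c_j .$$

**Definition 1.** For $0\le\alpha\le1$, the confusion information of $f$ and the optimal confusion information are

$$\hat I_\alpha(f)=\frac1K\sum_{k=1}^K\mathbb D\big(c_k\,\|\,(1-\alpha)\bar c+\alpha c_{-k}\big),\qquad C_\alpha=\sup_f\hat I_\alpha(f).\tag{1}$$

Replacing $c_k$ by $W_{X_k}$ gives the undecoded estimate $\hat I_\alpha^{(K)}$ of [3]. The case $\alpha=0$ is the plug-in estimate, and $\alpha=1$ is the full anthropic correction. By data processing, $C_\alpha\le\hat I_\alpha^{(K)}$.

**Remark 1.** The supremum is taken after the stimuli are drawn, so it covers template matching, maximum likelihood, and classifiers trained on separate trials. Randomized decoders gain nothing, since (1) is convex in the confusion matrix. By lower semicontinuity, it suffices to use decoders whose cells lie in a fixed countable generating algebra of $\mathcal Y$. We do so throughout, which makes all suprema measurable.

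### A. Basic Properties

**Lemma 1.** The following hold for every decoder $f$.

1. For $\alpha<1$, we have $\hat I_0(f)\le\hat I_\alpha(f)\le\hat I_0(f)+\log\frac1{1-\alpha}$.
2. Decoding never widens the gap between the two estimates:
$$0\le\hat I_1(f)-\hat I_0(f)\le\hat I_1^{(K)}-\hat I_0^{(K)}.\tag{2}$$

Moreover, $\mathbb P(|C_0-\mathbb EC_0|>s)\le2\exp\big(-2Ks^2/\log^2(eK)\big)$ for all $s>0$.

The proof is in Appendix I.

### B. Characterization for Fixed K

For a decoder $f$ chosen without reference to the stimuli, let

$$\imath_f(x,y)=\log\frac{W_x(F)}{P_Y(F)},\qquad F=f^{-1}(f(y)).$$

Its mean under $P_{XY}$ is $I(X;f(Y))$.

**Theorem 1.** Put $N=\min\{K,L\}$, $\ell=\log(KL)$, and

$$\gamma=\log K-3\log\ell,\qquad\gamma'=\log K+\log\ell,\qquad J=\sup_f\mathbb E\big[\imath_f\,\mathbf 1\{\imath\le\gamma\}\big],$$

where $\imath$ and $\imath_f$ are evaluated at $(X,Y)\sim P_{XY}$. Then

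$$\mathbb P(\imath>\gamma')\log N+J-5\;\le\;\mathbb EC_0\;\le\;\mathbb P(\imath>\gamma)\log N+J+16.\tag{3}$$

The proof is in Appendix II.

**Remark 2.** The two sides of (3) differ by $21+\mathbb P(\gamma<\imath\le\gamma')\log N$, and $\gamma'-\gamma=4\log\log(KL)$. To this accuracy, an optimal decoder does one of two things. When the information density exceeds $\log K$, it identifies the stimulus. Otherwise, it applies a quantizer that could have been designed before the stimuli were drawn.

### C. Limits for Large Populations

We now take up the motivating example of [3], in which each neuron describes a separate stimulus component. In the *population model*, $(X,Y)$ consists of $M$ independent copies of a pair $(\mathsf X,\mathsf Y)$ on finite alphabets, with probabilities $p(a,b)>0$ for all $a,b$ and with $I_*=I(\mathsf X;\mathsf Y)>0$. Thus $I(X;Y)=MI_*$. Let $\sigma^2$ be the variance of the information density of one neuron. It is positive, since a constant density on a full support would force independence. As $M\to\infty$, we assume

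$$\frac{\log K}M\to R,\qquad\frac{\log L}M\to B,\qquad R,B\in[0,\infty).$$

The information bottleneck function is

$$\Gamma(B)=\max\{I(\mathsf X;\mathsf U):\ \mathsf X-\mathsf Y-\mathsf U\text{ is a Markov chain},\ I(\mathsf Y;\mathsf U)\le B\}.\tag{4}$$

It is continuous and nondecreasing, and the maximum is attained by a finitely valued $\mathsf U$ [12].

**Theorem 2.** In the population model, suppose that

$$\frac{\log K-MI_*}{\sigma\sqrt M}\to t\in[-\infty,\infty].$$

For every fixed $\alpha<1$, and also for $\alpha=1$ when $R\ge I_*$,

$$\frac{C_\alpha}M\to\big(1-\Phi(t)\big)\min\{R,B\}+\Phi(t)\,\Gamma(B)\quad\text{in mean}.\tag{5}$$

In particular, if $R>I_*$, the limit is $\Gamma(B)$ for every $\alpha\in[0,1]$.

The full correction below the threshold is governed by

$$E(R)=\min\big\{\mathbb D(Q\|p):\ Q_{\mathsf Y}=p_{\mathsf Y},\ \mathbb D(Q\|p_{\mathsf X}\times p_{\mathsf Y})\le R\big\},\tag{6}$$

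where $Q$ ranges over joint distributions for one neuron. Since $Q=p$ is feasible exactly when $R\ge I_*$, we have $E(R)>0$ exactly when $R<I_*$.

**Theorem 3.** In the population model, $\hat I_1^{(K)}/M\to I_*+E(R)$ in mean. If $R<I_*$, and either $L\ge K+1$ or $L=K\to\infty$, then also

$$\frac{C_1}M\to I_*+E(R)\quad\text{in mean}.\tag{7}$$

Both theorems are proved in Appendix III.

The limit (7) is approached by Forney's erasure rule [13], which names a stimulus only on strong evidence and sends all other responses to a single label. The decoder with the fewest errors behaves differently.

**Theorem 4.** In the population model, fix $K=L$, and let $f_{\rm ML}$ be a maximum-likelihood decoder with any rule for ties. With $\mathsf X'$ an independent copy of $\mathsf X$,

$$\frac{\hat I_1(f_{\rm ML})}M\to\mu=-\mathbb E\log\sum_b\sqrt{p(b|\mathsf X)\,p(b|\mathsf X')}\quad\text{in probability}.\tag{8}$$

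The proof is in Appendix IV. The constant $\mu$ is the mean Bhattacharyya distance, familiar from zero-rate error exponents [14].

### D. Numerical Illustration

Let $\mathsf X$ be a uniform bit and $\mathsf Y$ a copy flipped with probability $\delta<1/2$. Measure information in bits, let $h$ be the binary entropy, and for $R\le1$ let $\delta_R\le1/2$ solve $h(\delta_R)=1-R$. Mrs. Gerber's lemma [15] gives

$$\Gamma(R)=1-h(\delta+\delta_R-2\delta\delta_R).$$

For $R<I_*$, symmetry and convexity reduce $E(R)$ to the binary divergence of $\delta_R$ from $\delta$. For $\delta=0.11$, we have $I_*\approx0.500$, and the limits per neuron for $L=K\to\infty$ are as follows.

| $R$ | $0$ | $0.25$ | $\uparrow I_*$ | $\downarrow I_*$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| Anthropic, undecoded | 1.176 | 0.565 | 0.500 | 0.500 | 0.500 | 0.500 |
| Anthropic, best decoder | 1.176 | 0.565 | 0.500 | 0.287 | 0.409 | 0.500 |
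| Plug-in, best decoder | 0 | 0.250 | 0.500 | 0.287 | 0.409 | 0.500 |

For fixed $K$, maximum-likelihood decoding gives $\mu=-\frac14\log_2(4\delta(1-\delta))\approx0.338$, which is below the true value. With one extra label for abstention, the best decoder gives $1.176$.

## III. Application I: Bias of Decoded Estimates

We can now say when some decoder preserves the positive bias of the anthropic correction. Let $T=p(\cdot\,|\mathsf Y)$ be the posterior distribution of one stimulus component, regarded as a finitely valued random variable, and let $H_*=H(T)$.

**Corollary 1.** In the population model, $H_*>I_*$. For $L=K\to\infty$, the error per neuron $(C_1-I(X;Y))/M$ converges in mean to a constant that is

1. positive if $R<I_*$;
2. negative if $I_*<R<H_*$, and bounded away from zero as $R\downarrow I_*$;
3. zero if $R\ge H_*$.

In case 2, both undecoded estimates equal $I(X;Y)+o(M)$ in mean, and $\mathbb E\sup_f[\hat I_1(f)-\hat I_0(f)]=o(M)$.

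The proof is in Appendix V. In case 2, the experiment contains enough stimuli to determine the MI per neuron, but no square confusion matrix retains it. The plug-in and anthropic confusion values nevertheless agree to first order for every decoder. Their agreement is therefore not evidence that either is accurate.

## IV. Application II: Spurious Redundancy

The redundancy index used in [3] is $r'=1-I(X;Y)/\sum_mI(X;Y_m)$, where $Y_m$ is the response of neuron $m$. It is zero in the population model. Let $\hat r'_\alpha$ be obtained by replacing each MI with its optimal confusion information, a separate decoder being chosen for the population and for each neuron.

**Corollary 2.** In the population model with $L=K$ and $R>I_*$, for every $\alpha\in[0,1]$,

$$\hat r'_\alpha\to1-\Gamma(R)/I_*\quad\text{in probability}.\tag{9}$$

The proof is in Appendix V. For the binary neurons of Section II-D and $R$ just above $I_*$, the limit is about $0.43$ when $\delta=0.11$ and about $0.84$ when $\delta=0.3$. This error is distinct from the saturation at $\log K$ described in [3], since here $\log K$ exceeds the true MI.

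## V. Concluding Remarks

For large populations of independent neurons, a better decoder does restore the anthropic upper bound when the stimuli are few, and one way to obtain such a decoder is to allow abstention. Once the stimulus rate passes the information per neuron, knowledge of the stimulus set is of no first-order use to a decoder, and the confusion matrix is limited by its number of labels. The exact limits concern the population model and exact confusion matrices. They make no claim about the recordings in [3]. Theorem 1 also covers correlated neurons and continuous responses, but evaluating $J$ for such models, and accounting for finitely many trials, remain open.

## Appendix I: Proof of Lemma 1

In all appendices, $S$ is uniform on $[K]$ and independent of the stimuli, and $Y$ is drawn from $W_{X_S}$. Given $S$, the pair $(X_S,Y)$ has law $P_{XY}$ and is independent of the other stimuli. Informations involving $S$ are computed with the stimuli held fixed, so $\hat I_0(f)=I(S;U)$ for $U=f(Y)$.

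Write $c_{k,\alpha}=(1-\alpha)\bar c+\alpha c_{-k}$. The distribution $\bar c$ lies on the segment from $c_k$ to $c_{k,\alpha}$, so convexity gives $\mathbb D(c_k\|\bar c)\le\mathbb D(c_k\|c_{k,\alpha})$, as in [3, Lemma 1]. The upper bound in part 1 follows from $c_{k,\alpha}\ge(1-\alpha)\bar c$.

Since $K\bar c=c_k+(K-1)c_{-k}$, the standard compensation identity for mixtures reads

$$\mathbb D(c_k\|c_{-k})-\mathbb D(c_k\|\bar c)=K\,\mathbb D(\bar c\|c_{-k})+(K-1)\,\mathbb D(c_{-k}\|\bar c).$$

The same identity holds for the undecoded distributions. Both divergences on the right are nonnegative and do not increase under $f$. Averaging over $k$ proves (2).

Finally,

$$I(S;U)=I(\mathbf 1\{S=k\};U)+\tfrac{K-1}K\,I(S;U\mid S\ne k).$$

For fixed $f$, the second term does not involve $X_k$. The first lies between zero and the entropy of $\mathbf 1\{S=k\}$, which is at most $\log(eK)/K$. Replacing one stimulus thus changes $C_0$ by at most $\log(eK)/K$, and McDiarmid's inequality [16] gives the tail bound. ∎

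## Appendix II: Proof of Theorem 1

Put $\tau=e^\gamma=K/\ell^3$, $\tilde z=z\mathbf 1\{z\le\tau\}$, and $\phi(v)=v\log(1+v)$. Since $\ell>1$, we have $\tau\le K$ and $\log(1+\tau)\le\ell$. Hence $\phi$ is $2\ell$-Lipschitz on $[0,\tau]$. For $F\subseteq\mathcal Y$, define

$$g_F(x)=\frac1{P_Y(F)}\int_F\tilde z(x,y)\,P_Y(dy),$$

with $g_F=0$ when $P_Y(F)=0$. Then $0\le g_F\le\tau$ and $\mathbb Eg_F(X)\le1$.

For a decoder with cells $F_u=f^{-1}(u)$, write $q_u=P_Y(F_u)$, $g_u=g_{F_u}$, and

$$G(f)=\sum_uq_u\,\mathbb E\phi(g_u(X)),\qquad\hat G(f)=\sum_uq_u\,\frac1K\sum_k\phi(g_u(X_k)).$$

On the event $\{\imath\le\gamma\}$, the pair $(X,f(Y))$ has subprobability density $g_u(x)$ with respect to $P_X\times q$. In particular,

$$G(f)=\mathbb E\big[\mathbf 1\{\imath\le\gamma\}\log(1+g_{f(Y)}(X))\big].\tag{10}$$

**Lemma 2.** For every $f$, we have $\big|G(f)-\mathbb E[\imath_f\mathbf 1\{\imath\le\gamma\}]\big|\le1$.

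*Proof.* Let $G_0=\sum_uq_u\mathbb E[g_u\log g_u]$. Since $0\le v\log(1+1/v)\le1$, we have $0\le G(f)-G_0\le1$. With $w_u(x)=W_x(F_u)/q_u\ge g_u(x)$ for $q_u>0$,

$$\mathbb E[\imath_f\mathbf 1\{\imath\le\gamma\}]-G_0=\sum_uq_u\,\mathbb E\Big[g_u\log\frac{w_u}{g_u}\Big].$$

This also lies in $[0,1]$, because $0\le g_u\log(w_u/g_u)\le w_u$ and $\mathbb Ew_u(X)=1$. ∎

The next lemma controls all decoders at once. It combines the Rademacher method for averages of base functions [17] with an exponential-moment bound of the kind used to control selection bias [18].

**Lemma 3.** $\mathbb E\sup_f[\hat G(f)-G(f)]\le13$.

*Proof.* The cells with $q_u<e^{-\ell}$ have total mass at most $Le^{-\ell}=1/K$. Since $0\le\phi(g_u)\le\tau\ell\le K$, they contribute at most $1$.

Let $\mathcal F$ consist of the empty set and the sets with $P_Y(F)\ge e^{-\ell}$. The remaining cells contribute at most

$$\Delta=\sup_{F\in\mathcal F}\Big[\frac1K\sum_k\phi(g_F(X_k))-\mathbb E\phi(g_F(X))\Big]\ge0 .$$

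Let $\varepsilon_k$ be independent uniform signs. We use two standard facts [19, Lemmas 26.2 and 26.9]. The expected supremum of a centered empirical process is at most twice its Rademacher average. Composing the function class with a $c$-Lipschitz map multiplies that average by at most $c$. Thus

$$\mathbb E\Delta\le4\ell\,\mathbb E\Xi,\qquad\Xi=\sup_{F\in\mathcal F}\frac1K\sum_k\varepsilon_kg_F(X_k).$$

Put $\xi(y)=\frac1K\sum_k\varepsilon_k\tilde z(X_k,y)$ and $\lambda=\ell^2$. For nonempty $F\in\mathcal F$, the expression in the last supremum is the $P_Y$-average of $\xi$ over $F$. By Jensen's inequality,

$$e^{\lambda\Xi}\le1+e^\ell\int e^{\lambda\xi(y)}P_Y(dy).$$

For almost every $y$, we have $\mathbb E\tilde z(X,y)^2\le\tau\,\mathbb Ez(X,y)=\tau$. Also $\lambda\tilde z/K\le1$, and $\cosh v\le1+v^2$ on $[0,1]$. Therefore

$$\mathbb Ee^{\lambda\xi(y)}=\Big(\mathbb E\cosh\frac{\lambda\tilde z(X,y)}K\Big)^K\le e^{\lambda^2\tau/K}=e^\ell .$$

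It follows that $\mathbb Ee^{\lambda\Xi}\le1+e^{2\ell}\le e^{3\ell}$. Hence $\mathbb E\Xi\le3/\ell$ and $\mathbb E\Delta\le12$. ∎

*Proof of the upper bound in (3).* Fix the stimuli and a decoder $f$, which may depend on them. Let $\Theta=\mathbf 1\{\imath(X_S,Y)\le\gamma\}$, and let $\rho$ be its mean given the stimuli. Then $\rho$ does not depend on $f$, and $\mathbb E\rho=\mathbb P(\imath\le\gamma)$. By the chain rule,

$$I(S;U)\le\log2+(1-\rho)\log N+\rho\,I(S;U\mid\Theta=1),$$

the last term being absent if $\rho=0$. Given $\Theta=1$, the pair $(S,U)$ has probabilities $q_ug_u(X_k)/(K\rho)$. Its MI is at most its divergence from the product distribution $q_u/K$. Thus

$$\rho\,I(S;U\mid\Theta=1)\le\sum_{u,k}\frac{q_u}K\,g_u(X_k)\log\frac{g_u(X_k)}\rho\le\hat G(f)+\frac1e .$$

Take the supremum over $f$ and then the expectation. Lemmas 2 and 3 give the upper bound, since $\log2+1/e+13+1<16$.

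*Proof of the lower bound in (3).* Fix $f$ independently of the stimuli, and let $U=f(Y)$. Choose $\pi:[K]\to[N]$ with fibers of size at most $2K/N$. Call $k$ a *candidate* if $z(X_k,Y)>K\ell=e^{\gamma'}$. If there is a candidate, put $(V,Z)=(\pi(k),1)$ for the smallest one. Otherwise, put $(V,Z)=(U,0)$. Then $V$ is the output of a decoder, and

$$C_0\ge I(S;V)\ge I(S;V,Z)-\log2 .$$

Define $r(k,v,1)=1+N\mathbf 1\{\pi(k)=v\}$ and $r(k,v,0)=1+g_v(X_k)$. The Donsker–Varadhan inequality, followed by Jensen's inequality over the stimuli, gives

$$\mathbb EI(S;V,Z)\ge\mathbb E\log r(S,V,Z)-\log\mathbb E\Big[\frac1K\sum_kr(k,V,Z)\Big].$$

The average in brackets is at most $3+\frac1K\sum_kg_U(X_k)$. For $k\ne S$, the stimulus $X_k$ is independent of $U$, so $g_U(X_k)$ has mean at most $1$. Also $g_U(X_S)\le K$. The expectation of the average is therefore at most $5$.

Given $(S,X_S,Y)$, Markov's inequality shows that some $k\ne S$ is a candidate with probability at most $1/\ell$. Suppose that none is. If $\imath(X_S,Y)>\gamma'$, then $r(S,V,Z)\ge N$. If $\imath(X_S,Y)\le\gamma$, then $r(S,V,Z)=1+g_U(X_S)$. Since $r\ge1$ always, (10) yields

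$$\mathbb E\log r(S,V,Z)\ge(1-1/\ell)\big[\mathbb P(\imath>\gamma')\log N+G(f)\big].$$

By (10), the bracket is at most $\ell$, so the factor $1-1/\ell$ costs at most $1$. Take the supremum over $f$ and use Lemma 2. The total loss is at most $\log2+\log5+2<5$. ∎

## Appendix III: Proofs of Theorems 2 and 3

Let $\kappa$ be the largest absolute value of the information density of one neuron, and put

$$\Sigma=\frac1{K-1}\sum_{k\ne S}z(X_k,Y),\qquad\Lambda=\imath(X_S,Y)-\log\Sigma .$$

Then $|\Lambda|\le2\kappa M$, and $\hat I_1^{(K)}$ is the conditional mean of $\Lambda$ given the stimuli. The next lemma is a standard type-enumeration computation; see [20] for the method.

**Lemma 4.** $\Lambda/M\to I_*+E(R)$ in mean.

*Proof.* By boundedness and the law of large numbers, it suffices to show that $M^{-1}\log\Sigma\to-E(R)$ in probability. We may condition on $Y=y$ along an arbitrary sequence of responses whose types tend to $p_{\mathsf Y}$.

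For a joint type $Q$ compatible with $y$, let $n_Q$ count the indices $k\ne S$ for which $(X_k,y)$ has type $Q$. Put $d(Q)=\mathbb D(Q\|p_{\mathsf X}\times Q_{\mathsf Y})$. The count $n_Q$ is binomial with mean $(K-1)e^{-Md(Q)+O(\log M)}$. Each such index has

$$\frac1M\log z(X_k,y)=d(Q)-\mathbb D(Q\|p)+\mathbb D(Q_{\mathsf Y}\|p_{\mathsf Y}).$$

Consequently, with errors uniform in $Q$,

$$\Sigma=\sum_Q\frac{n_Q}{\mathbb En_Q}\,e^{-M\mathbb D(Q\|p)+o(M)}.\tag{11}$$

There are polynomially many types. By Markov's inequality, with probability tending to one, $n_Q\le e^{\sqrt M}\,\mathbb En_Q$ for all of them. On this event, $n_Q\ge1$ forces $d(Q)\le R+o(1)$. Any limit point of such types is feasible in (6), so (11) gives $M^{-1}\log\Sigma\le-E(R)+o(1)$.

For the reverse inequality, suppose first that $R>0$. Let $Q^*$ attain (6), and put $Q^\epsilon=(1-\epsilon)Q^*+\epsilon\,p_{\mathsf X}\times p_{\mathsf Y}$. By convexity, $d(Q^\epsilon)<R$. For compatible types $Q\to Q^\epsilon$, we have $\mathbb En_Q\to\infty$, so $n_Q/\mathbb En_Q\to1$ in probability by Chebyshev's inequality. Keep this term of (11) and let $\epsilon\downarrow0$.

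If $R=0$, then $E(0)=\mathbb D(p_{\mathsf X}\times p_{\mathsf Y}\|p)$. A single term of $\Sigma$ gives the bound by the law of large numbers. ∎

**Lemma 5.** Under the assumptions of Theorem 2, $J/M\to\Phi(t)\Gamma(B)$.

*Proof.* We use two results of Ahlswede and Csiszár [12] on testing against independence. Fix $B'>0$ and $0<\eta<1$, and consider maps $f$ with at most $e^{MB'}$ values.

(a) The maximum of $I(X;f(Y))$ is $M\Gamma(B')+o(M)$.

(b) Among events determined by $(X,f(Y))$ that have $P_{XY}$-probability at least $\eta$, the least $(P_X\times P_Y)$-probability, optimized over $f$, is $e^{-M\Gamma(B')+o(M)}$.

For $\epsilon>0$, the event $\{\imath_f>M(\Gamma(B)+\epsilon)\}$ has product probability at most $e^{-M(\Gamma(B)+\epsilon)}$. Choose $B'>B$ with $\Gamma(B')<\Gamma(B)+\epsilon$. By (b), the $P_{XY}$-probability of this event tends to zero uniformly over decoders with $L$ labels. Also $|\imath_f|\le\kappa M$, since $e^{\imath_f}$ is an average of values of $z$. Therefore

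$$\sup_f\mathbb E\big(\imath_f-M\Gamma(B)\big)_+=o(M).\tag{12}$$

By (a) and the continuity of $\Gamma$, some decoders satisfy $\mathbb E\imath_f\ge M\Gamma(B)-o(M)$; this is trivial if $B=0$. For these decoders, (12) implies $\mathbb E|\imath_f-M\Gamma(B)|=o(M)$. Together with (12), this shows

$$J=M\Gamma(B)\,\mathbb P(\imath\le\gamma)+o(M).$$

Finally, $\gamma=\log K+O(\log M)$, so $\mathbb P(\imath\le\gamma)\to\Phi(t)$ by the central limit theorem. ∎

*Proof of Theorem 2.* Both probabilities in (3) tend to $1-\Phi(t)$, and $M^{-1}\log N\to\min\{R,B\}$. With Lemma 5, this shows that $\mathbb EC_0/M$ has the limit (5). The tail bound of Lemma 1 gives convergence in mean, and part 1 extends it to fixed $\alpha<1$.

Now let $R\ge I_*$, so that $E(R)=0$. From the definitions and Lemma 4,

$$\mathbb E\big[\hat I_1^{(K)}-\hat I_0^{(K)}\big]=\mathbb E\log\frac{K-1+e^\Lambda}K\le\log2+\mathbb E(\Lambda-\log K)_+=o(M).\tag{13}$$

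By (2), $0\le C_1-C_0\le\hat I_1^{(K)}-\hat I_0^{(K)}$. This proves the case $\alpha=1$. ∎

*Proof of Theorem 3.* The first assertion follows from Lemma 4 by taking conditional expectations. For the second, fix $\theta$ with $R<\theta<I_*+E(R)$, and let

$$F_k=\Big\{y:\ z(X_k,y)>\frac{e^{M\theta}}{K-1}\sum_{j\ne k}z(X_j,y)\Big\}.$$

For large $M$ we have $e^{M\theta}\ge K-1$, so these sets are disjoint. Decode $F_k$ as $k$. Send all remaining responses to an abstention label, which is $K+1$ if $L>K$ and $1$ if $L=K$.

For each $k\in[K]$ other than the abstention label, integrating the defining inequality over $F_k$ gives $c_{-k}(k)\le e^{-M\theta}$. Merging all labels other than $k$ then gives

$$\mathbb D(c_k\|c_{-k})\ge c_k(k)\,M\theta-\log2 .$$

Here $\mathbb Ec_k(k)=\mathbb P(\Lambda>M\theta)\to1$ by Lemma 4. When $L=K\to\infty$, the omitted term is nonnegative and is only one of $K$ terms. Hence $\liminf\mathbb EC_1/M\ge\theta$.

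Let $\theta\uparrow I_*+E(R)$. The nonnegative variable $(\hat I_1^{(K)}-C_1)/M$ then has mean tending to zero, which proves (7). ∎

## Appendix IV: Proof of Theorem 4

We first show that $-M^{-1}\log c_j(k)\to\mu$ in probability for $j\ne k$. If $y$ is decoded as $k$, then $W_{X_j}(y)\le\sqrt{W_{X_j}(y)W_{X_k}(y)}$. The sum of the right side over all $y$ factors over neurons. By the law of large numbers, $c_j(k)\le e^{-M(\mu-\epsilon)}$ with probability tending to one, for every $\epsilon>0$.

For the reverse bound, let $Q^s_{aa'}(b)\propto p(b|a)^sp(b|a')^{1-s}$. Take $\mathsf X,\mathsf X',\mathsf X''$ independent with law $p_{\mathsf X}$. Let $d_s,d_s',d_s''$ be the expected divergences of $Q^s_{\mathsf X\mathsf X'}$ from $p(\cdot|\mathsf X)$, $p(\cdot|\mathsf X')$, and $p(\cdot|\mathsf X'')$, respectively. For every distribution $Q$,

$$\tfrac12\mathbb D(Q\|p(\cdot|a))+\tfrac12\mathbb D(Q\|p(\cdot|a'))=\mathbb D(Q\|Q^{1/2}_{aa'})-\log\sum_b\sqrt{p(b|a)p(b|a')} .$$

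Set $Q=Q^{1/2}_{\mathsf X\mathsf X'}$. Taking $(a,a')=(\mathsf X,\mathsf X')$ and using symmetry gives $d_{1/2}=d'_{1/2}=\mu$. Taking an independent copy of this pair gives $d''_{1/2}>\mu$, because $Q^{1/2}_{aa}=p(\cdot|a)$ is not constant in $a$. Moreover, the derivative of $d'_s-d_s$ is the expected variance of $\log[p(\cdot|\mathsf X)/p(\cdot|\mathsf X')]$ under $Q^s_{\mathsf X\mathsf X'}$, which is positive. Thus $d_s<\min\{d_s',d_s''\}$ for $s$ slightly above $1/2$.

Fix such an $s$, and draw $\tilde Y$ from $\tilde W=\prod_mQ^s_{X_{k,m}X_{j,m}}$, where $X_{k,m}$ is component $m$ of $X_k$. By the law of large numbers, $M^{-1}\log[\tilde W(\tilde Y)/W_{X_i}(\tilde Y)]$ tends to $d_s$ for $i=k$, to $d'_s$ for $i=j$, and to $d''_s$ otherwise. So, with probability tending to one over the stimuli, there is a set of $\tilde W$-probability at least $1/2$ on which $k$ is the unique most likely stimulus and $W_{X_j}\ge e^{-M(d'_s+\epsilon)}\tilde W$. This gives $c_j(k)\ge\frac12e^{-M(d_s'+\epsilon)}$. Letting $s\downarrow1/2$ and $\epsilon\downarrow0$ proves the claim.

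Since $I_*>0$, we have $\mu>0$, and the confusion matrix tends to the identity. In $\mathbb D(c_k\|c_{-k})$, each label $u\ne k$ has $c_k(u)\to0$ and $c_{-k}(u)\to1/(K-1)$, so it contributes $o(1)$. The label $u=k$ contributes $M\mu+o(M)$ in probability. Averaging over $k$ proves (8). ∎

## Appendix V: Proofs of the Corollaries

*Proof of Corollary 1.* The statistic $T$ is sufficient, so $I_*=H_*-H(T|\mathsf X)$. It is not constant, since $I_*>0$. As all $p(a,b)$ are positive, $H(T|\mathsf X)>0$, and hence $H_*>I_*$.

Suppose that $\Gamma(B)=I_*$, and let $\mathsf U$ attain (4). Then $I(\mathsf X;\mathsf Y|\mathsf U)=0$. Together with the Markov condition, this gives $p(\cdot|\mathsf Y)=P_{\mathsf X|\mathsf Y,\mathsf U}=P_{\mathsf X|\mathsf U}$ almost surely. Thus $T$ is a function of $\mathsf U$, and $B\ge I(\mathsf Y;\mathsf U)\ge H_*$. Conversely, $\mathsf U=T$ shows that $\Gamma(H_*)=I_*$. So $\Gamma(B)<I_*$ exactly when $B<H_*$, and in particular $\Gamma(I_*)<I_*$.

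The three cases now follow from Theorems 2 and 3 and the continuity of $\Gamma$. The last assertions follow from Theorem 3, (13), and (2). ∎

*Proof of Corollary 2.* Once $K$ is at least the size of the single-neuron response alphabet, a single neuron can be decoded without loss. Its optimal confusion information is then its undecoded estimate. That estimate is bounded by $2\kappa$ and tends to $I_*$ in probability as $K\to\infty$, by the law of large numbers. The $M$ single-neuron estimates are identically distributed, so their average tends to $I_*$ in mean. By Theorem 2, the population value divided by $M$ tends to $\Gamma(R)$. Taking the ratio proves (9). ∎
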